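# The Exact Memory Needed to Remove Persistence of Excitation, With Application to Adaptive Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many real states an adaptive law needs to identify $n$ parameters from noiseless regression samples that satisfy only a rank condition. For arbitrary regressors and continuous laws, the minimum is exactly $n(n+3)/2$. For piecewise smooth laws, with $n\ge2$ and a regressor that is a nondegenerate analytic function of $d$ sampled signals, it is exactly $(d+1)(n-d)$ if $n\ge 2d+1$, and $\lfloor (n+1)^2/4\rfloor$ otherwise. Below this second threshold, generic data of any finite length do not give exact convergence of even one prescribed parameter. For a platooning vehicle subject to $n-1$ arbitrary measured loads, we consider time-invariant, locally Lipschitz controllers without jerk measurement. Asymptotic disturbance decoupling is possible with $n+3$ states, whereas making it uniform over future disturbances after finite excitation takes $n^2/2+O(n)$ states.

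**Index Terms:** Concurrent learning, finite excitation, fundamental limitations, longitudinal platooning.

## I. Introduction

Disturbance decoupling makes the spacing error of a platooning vehicle independent of how its predecessor drives [1]. Since the decoupling controller depends on uncertain powertrain parameters, it has been combined with Model Reference Adaptive Control (MRAC) [2]. Standard guarantees of parameter convergence rely on Persistence of Excitation (PE) [3], which a cruising platoon lacks. Wen, Liu, Wang and Baldi [4] removed PE by Concurrent Learning (CL) [5]: after reducing the uncertainty to one parameter, they showed that one stored sample gives convergence. A filter-based variant is in [6].

For $n$ parameters, many designs replace PE with a rank condition. Examples are CL and integral CL [5], [7], memory filters and composite laws [8]–[10], and dynamic regressor extension and mixing [11]. All of them carry a history stack or a matrix of filter states, whereas the gradient law carries only $n$ numbers. It is natural to ask whether this memory is unavoidable, or whether the economy of [4] could be retained by a better design.

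Memory lower bounds are known in learning theory, for parities [12] and for linear regression [13]–[15]. They count bits, so they do not constrain a dynamical system with real states. The closest result for real states is [16]: a continuous summary that reproduces scalar-output ridge regression exactly, under an arbitrary new observation, has dimension $n(n+3)/2$. That bound concerns one prescribed estimator. A law that merely converges on noiseless data need not reproduce any given estimator, and may discard most of its samples.

This work gives bounds that hold for every convergent law in two broad classes.

1. For arbitrary regressors, a continuous law needs exactly $n(n+3)/2$ states. With two states fewer, its worst-case asymptotic error is at least a quarter of the prior radius, on data with condition number at most 50 (Theorem 1).
2. For piecewise smooth laws and nondegenerate analytic regressors, we find the exact minimum, and show that no finite amount of generic data compensates for one missing state (Theorem 2). When $d\ll n$, the history stack of CL is nearly optimal.
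3. For locally Lipschitz, time-invariant platooning controllers without jerk measurement, quadratic memory is forced by a specification on the spacing error alone (Theorem 3).

Several ideas are borrowed. The Borsuk–Ulam theorem was used against continuous encodings in [17], and rank arguments against smooth messages in [18]. Splitting the data in two and counting subspaces appears in [14]. Following the subspace of equations known to a learner goes back to [12]; see also [19]. To our knowledge, the constructions in Lemmas 1 and 3 are new.

Section II states the problems. Sections III and IV treat continuous and switching laws, and Section V closes the platooning loop. Section VI compares the memory counts, and Section VII concludes.

## II. Control Problem Statement

Consider the predecessor-follower model of [4], with measured loads $w\in\mathbb R^{n-1}$ added:

$$\dot e_f=\nu_f-ha_f,\qquad \dot\nu_f=a_p-a_f,\qquad \tau_f\dot a_f=-a_f+u_f-\vartheta^\top w. \tag{1}$$

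Here $e_f$ is the spacing error, $\nu_f$ the relative velocity, $a_p,a_f$ the accelerations, and $h>0$ the time headway. Let $x=(e_f,\nu_f,a_f)$. The unknown $\theta=(\tau_f,\vartheta)$ satisfies $u_f-a_f=\theta^\top(\dot a_f,w)$. The case in [4] is $n=1$.

Sampling this relation gives an instance of the regression

$$y_j=\theta^\top\phi(z_j),\qquad j=1,2,\dots, \tag{2}$$

where $\theta$ lies in a known nonempty open set $\Theta\subset\mathbb R^n$. The measured signals $z_j$ lie in an open connected set $\Omega\subset\mathbb R^d$, $d\ge1$, and are not chosen by the estimator. We write $\phi_j=\phi(z_j)$. The data are *informative* if the $\phi_j$ span $\mathbb R^n$, which is the rank condition of CL. The regressors are *free* if $\Omega=\mathbb R^n$ and $\phi(z)=z$.

An *adaptive law* is a recursion

$$\xi_j=F_j(\xi_{j-1},z_j,y_j),\qquad \hat\theta_j=H_j(\xi_j), \tag{3}$$

with $\xi_0$ fixed. Everything carried from one step to the next, including stored samples, is part of $\xi_j$. We consider two classes of laws of *order* $m$.

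- The law is *continuous* if $\xi_j\in\mathbb R^m$ and each $F_j$ is continuous. The $H_j$ are arbitrary.
- The law is *piecewise smooth* if $\xi_j=(\sigma_j,\zeta_j)\in\mathbb N\times\mathbb R^m$, the maps $F_j,H_j$ are Borel, and the following holds for each $j$. On an open dense set of points $(\theta,z_1,\dots,z_j)$, the mode $\sigma_j$ is locally constant and $\zeta_j$ is $C^\infty$. If this set has full measure and $\zeta_j$ is analytic on it, the law is *piecewise analytic*.

The second class allows data selection, resets and pivoting, and its discrete memory is not counted. It contains all semialgebraic laws when $\phi$ is polynomial.

**Learning Problem:** Find the least order of a law such that $\hat\theta_j\to\theta$ for all $\theta\in\Theta$ and all informative data.

For the closed loop, let $\Theta\subset(0,\infty)\times\mathbb R^{n-1}$, and let $\omega=(a_p,w)$ be any bounded continuous signal. A *controller of order* $m$ is

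$$\dot\xi=f(\xi,x,\omega),\qquad u_f=g(\xi,x,\omega),\qquad \xi\in\mathbb R^m, \tag{4}$$

with $f,g$ locally Lipschitz and $\xi(0)$ determined by $x(0)$.

**Control Problem:** Find the least order of (4) that achieves the following for all $\theta\in\Theta$, $x(0)$ and $\omega$.

1) The closed-loop solution exists and is bounded on $[0,\infty)$, and $e_f(t)\to0$.

2) If $\dot a_f,w_1,\dots,w_{n-1}$ are linearly independent functions on $[0,T]$, then $e_f(t)\to0$ uniformly over all continuations of $\omega$ after $T$ that obey a common bound.

**Remark 1** (Meaning of item 2). Item 1) is the decoupling objective of [2], [4]. It allows a late change of load to cause a fresh transient of fixed size. Item 2) excludes this once the data have been informative.

## III. Minimal Memory of Continuous Laws

Let the regressors be free and set $N=n(n+3)/2$. A *record* $D$ is a list of $n+1$ samples $(\phi_j,y_j)$ with $|\phi_j|\le1$. Define

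$$R(D)=\sum_j\phi_j\phi_j^\top,\qquad A(D)=\{\theta\in\mathbb R^n:\theta^\top\phi_j=y_j\ \text{for all } j\}.$$

Let $\mathcal D$ be the set of records for which $A(D)$ meets $\Theta$. In three steps, we find two records that a small law must confuse and turn them into a failure of convergence.

### A. First Step: An Antipodal Family of Records

Fix a closed ball in $\Theta$, with center $\theta_c$ and radius $\rho$. Substitute $\theta=\theta_c+s\theta'$ and $y=\theta_c^\top\phi+sy'$, where $s=\rho/\sqrt3$. This changes neither the regressors nor the zero record, so we may assume that the ball has center $0$ and radius $\sqrt3$.

For a symmetric matrix $0\le M\le I$ of size $n+1$, let $D(M)$ be the record whose vectors $(\phi_j,-y_j)$ are the columns of $M^{1/2}$. Then $R(D(M))$ is the upper-left $n\times n$ block of $M$, and

$$A(D(M))=\{\theta:(\theta,1)\in\ker M\}. \tag{5}$$

The traceless symmetric matrices of size $n+1$ form a space of dimension $N$. Let $\mathbb S^{N-1}$ be its unit sphere, and let $\mathbf e$ be the last coordinate vector of $\mathbb R^{n+1}$. For $X\in\mathbb S^{N-1}$ with eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$, define

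$$\pi_X=\sum_i(\mathbf e^\top v_i)^2\delta_{\lambda_i},\qquad \kappa(X)=3\int_{1/3}^{2/3}q_X(u)\,du,$$

where $q_X$ is the quantile function of the probability measure $\pi_X$.

These measures have uniformly bounded supports and continuous moments $\mathbf e^\top X^l\mathbf e$. Hence $\pi_X$ is weakly continuous in $X$, and $\kappa$ is continuous by dominated convergence. Since $q_{-X}(u)=-q_X(1-u)$ almost everywhere, $\kappa$ is odd. From $\kappa\ge q_X(1/3)$ we get $\pi_X((-\infty,\kappa])\ge1/3$, and oddness gives $\pi_X([\kappa,\infty))\ge1/3$.

Now split

$$M(X)=\frac{X-\kappa(X)I}{\|X-\kappa(X)I\|}=M^+-M^-$$

into its positive and negative parts, where $\|\cdot\|$ is the spectral norm. The denominator is nonzero because $X$ is nonzero and traceless. The matrices $M^\pm$ are continuous in $X$, have orthogonal ranges, and are exchanged by $X\mapsto-X$. If $\Pi^\pm$ is the orthogonal projector onto $\ker M^\pm$, the mass bounds above read

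$$p^\pm:=|\Pi^\pm\mathbf e|^2\ge1/3. \tag{6}$$

The vector $\Pi^\pm\mathbf e/p^\pm$ has last entry $1$ and squared norm at most $3$. By (5), both solution sets meet the ball. In particular, $D^\pm:=D(M^\pm)\in\mathcal D$.

### B. Second Step: Two Records With the Same State

**Lemma 1.** *Let $\Psi:\mathcal D\to\mathbb R^m$ be continuous, with $m\le N-1$. There are records $D^\pm\in\mathcal D$ and parameters $\theta^\pm\in A(D^\pm)\cap\Theta$ such that, with $\Delta=\theta^+-\theta^-$,*

$$\Psi(D^+)=\Psi(D^-),\qquad \Delta^\top R(D^\pm)\Delta>0. \tag{7}$$

*Moreover:*

*a) They can be chosen with $\Delta_1\neq0$.*

*b) If $m\le N-2$, they can instead be chosen with $\theta^\pm$ in any prescribed closed ball of radius $\rho$ in $\Theta$, and with*

$$R(D^\pm)\le I,\qquad |\Delta|\ge\rho/\sqrt3,\qquad \Delta^\top R(D^\pm)\Delta\ge|\Delta|^2/12.$$

*Proof.* The Borsuk–Ulam theorem [20] states that every continuous odd map $\mathbb S^{N-1}\to\mathbb R^{N-1}$ has a zero. It applies to

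$$X\mapsto\Psi(D(M^+))-\Psi(D(M^-)). \tag{8}$$

*Part b).* Append to (8) the odd coordinate $\|M^+\|-\|M^-\|$. At a zero, both norms equal $1$. Choose a unit vector $v$ with $M^-v=v$ and $\beta=\mathbf e^\top v\ge0$. Then $v\in\ker M^+$, so

$$\chi^+=v+(1-\beta)\Pi^+\mathbf e/p^+$$

lies in $\ker M^+$ and has last entry $1$. Since $v^\top\Pi^+\mathbf e=\beta$, (6) gives

$$|\chi^+|^2=1+\frac{1-\beta^2}{p^+}\le4,\qquad v^\top\chi^+=1+\frac{\beta(1-\beta)}{p^+}\ge1.$$

Thus $\chi^+=(\theta^+,1)$ with $|\theta^+|\le\sqrt3$, and $\chi^{+\top}M^-\chi^+\ge1$. Construct $\chi^-=(\theta^-,1)\in\ker M^-$ symmetrically. As $\chi^+-\chi^-=(\Delta,0)$,

$$\Delta^\top R(D^\mp)\Delta=\chi^{\pm\top}M^\mp\chi^\pm\ge1 .$$

Together with $R(D^\pm)\le I$, this gives $1\le|\Delta|^2\le12$. Undoing the scaling proves b).

*Part a).* It suffices to find two records in $\mathcal D$ with the same image under $\Psi$, whose solution sets $A^\pm$ have the following property:

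$(*)$ neither contains the other, and no hyperplane $\{\theta_1=b\}$ contains both.

Indeed, $\Theta\cap(A^\pm\setminus A^\mp)$ is then nonempty and open in $A^\pm$. The coordinate $\theta_1$ cannot equal the same constant on both of these sets. So we can pick $\theta^\pm$ in them with $\Delta_1\ne0$. The inequalities in (7) express $\theta^\mp\notin A^\pm$.

Suppose first that, for some ball, (8) has a zero with both $M^\pm\ne0$. Each $\ker M^\pm$ is spanned by its vectors with last entry $1$. Hence $A^+\subset A^-$ would imply $\ker M^+\subset\ker M^-$. This is impossible, because $\ker M^+$ contains the nonzero range of $M^-$. The reverse inclusion fails in the same way. If both sets lay in $\{\theta_1=b\}$, then $(1,0,\dots,0,-b)$ would be orthogonal to $\ker M^++\ker M^-=\mathbb R^{n+1}$. So $(*)$ holds.

Otherwise, every closed ball in $\Theta$ meets the solution set of a nonzero record $D\in\mathcal D$ with $\Psi(D)=\Psi(0)$. The solution sets of such records are proper affine subspaces. Let $A^+$ be one of maximal dimension, and take $\theta^0\in A^+\cap\Theta$. Choose a closed ball in $\Theta$ that misses both $A^+$ and $\{\theta_1=\theta_1^0\}$. Let $A^-$ be such a solution set meeting this ball. Then $A^-\not\subset A^+$, and maximality gives $A^+\not\subset A^-$. The choice of the ball gives the rest of $(*)$. ∎

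### C. Third Step: The Minimal Order

**Theorem 1.** *For free regressors, the least order of a continuous law solving the Learning Problem is $N=n(n+3)/2$. More precisely:*

*1) A continuous law of order $N$ converges exponentially on all informative data.*

*2) For every continuous law of order at most $N-1$, there are $\theta\in\Theta$ and informative data for which the first entry of $\hat\theta_j$ does not converge to $\theta_1$.*

*3) For every continuous law of order at most $N-2$ and every closed ball of radius $\rho$ in $\Theta$, there are $\theta$ in the ball and data with*

$$\tfrac1{25}I\le\sum_{j\ge1}\phi_j\phi_j^\top\le2I,\qquad \limsup_{j\to\infty}|\hat\theta_j-\theta|\ge\rho/4 .$$

*Proof.* For 1), use least squares. Store $R_j=\sum_{i\le j}\phi_i\phi_i^\top$ and $r_j=\sum_{i\le j}\phi_iy_i$, and set $\hat\theta_j=(R_j+2^{-j}I)^{-1}r_j$. If $R_L>0$, then $|\hat\theta_j-\theta|\le2^{-j}|\theta|/\lambda_{\min}(R_L)$ for $j\ge L$.

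For 2) and 3), apply Lemma 1 to $\Psi(D)=\xi_{n+1}$. Continue both records with an orthonormal basis of $\Delta^\perp$, followed by zero regressors. These samples have the same outputs under $\theta^+$ and $\theta^-$, so the two runs have the same estimates for $j\ge n+1$. Their information matrices

$$G^\pm=R(D^\pm)+I-\Delta\Delta^\top/|\Delta|^2 \tag{9}$$

are positive definite by (7). Part a) of the lemma now gives 2).

Under part b), one of the runs has $\limsup|\hat\theta_j-\theta|\ge|\Delta|/2\ge\rho/4$, and $G^\pm\le2I$. Write a unit vector as $v=\alpha\Delta/|\Delta|+v_\perp$ with $v_\perp\perp\Delta$. The triangle inequality gives $|\alpha|/\sqrt{12}\le|R(D^\pm)^{1/2}v|+|v_\perp|$. Therefore

$$1=\alpha^2+|v_\perp|^2\le25\left(v^\top R(D^\pm)v+|v_\perp|^2\right)=25\,v^\top G^\pm v. \qquad ∎$$

**Remark 2** (Continuous time). Let $b$ be a smooth function supported in $[0,1]$, positive on $(0,1)$, with $\int b^2=1$. Present sample $j$ as the pulse $b(t-j+1)(\phi_j,y_j)$. For a locally Lipschitz differential equation whose solutions exist on consistent data, the state at time $n+1$ is continuous on $\mathcal D$. The lower bounds of Theorem 1 therefore also hold for such estimators.

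## IV. Minimal Memory of Switching Laws

CL can escape Theorem 1 in two ways. It selects data by discontinuous rules, and it can store $z_j$ in place of the longer vector $\phi(z_j)$. One may also hope that a long data stream offers enough favorable samples to save further memory. This section settles all three possibilities under the following condition.

**Assumption 1.** We have $n\ge2$. The map $\phi:\Omega\to\mathbb R^n$ is real analytic and has linearly independent components. At some point, the space $T(z)=\operatorname{range}[\phi(z)\ \ \partial\phi(z)/\partial z]$ has dimension $\min(d+1,n)$.

The dimension condition holds for free regressors, and whenever $1$ and the entries of $z$ are among the components of $\phi$. Set

$$k=\min\{d+1,\lceil (n+1)/2\rceil\},\qquad c=n+1-k,$$

so that $1\le c\le n-1$, and define

$$\mu=c+c(n-c)=\begin{cases}(d+1)(n-d),& n\ge2d+1,\\ \lfloor (n+1)^2/4\rfloor,& n\le 2d.\end{cases} \tag{10}$$

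Let $\mathcal P_j=\Theta\times\Omega^j$. The word *generically* means on an open dense subset of the relevant space. We write $\mathrm d$ for the full differential, and $\mathrm d_z$ for the differential in $(z_1,\dots,z_j)$ at fixed $\theta$.

Recall that the tangent space to the Grassmannian at a subspace $Z\subset\mathbb R^n$ is $\operatorname{Hom}(Z,\mathbb R^n/Z)$. The derivative of a family of subspaces is obtained by differentiating its sections and reducing modulo $Z$.

### A. First Step: The Equations Known to the State

Fix a piecewise smooth law and let $\eta_j=(\zeta_{j-1},z_j,y_j)$. Generically, $\mathrm d\zeta_i$, $\mathrm d_z\zeta_i$ and $\mathrm d\eta_i$ have locally constant ranks for all $i\le j$. At such points define

$$K_j=\{\delta\theta:\ (\delta\theta,\delta z)\in\ker \mathrm d\zeta_j\text{ for some }\delta z\}^\perp\subset\mathbb R^n .$$

These are the linear combinations of parameters that the state determines to first order. We have $K_0=\{0\}$, and counting dimensions gives

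$$\dim K_j=\operatorname{rank}\mathrm d\zeta_j-\operatorname{rank}\mathrm d_z\zeta_j. \tag{11}$$

Hence $K_j$ is locally a smooth family of subspaces.

**Lemma 2.** *Generically on $\mathcal P_j$:*

*a) $\operatorname{rank}\mathrm d_zK_j\le m-\dim K_j$.*

*b) Every $\delta\theta$ orthogonal to $K_{j-1}+\mathbb R\phi_j$ extends to a vector in $\ker\mathrm d\eta_j$, and $K_j\subset K_{j-1}+\mathbb R\phi_j$.*

*Proof.* a) The level set of $\zeta_j$ through a given point is locally a manifold, on which the projection to $\theta$ has constant rank. By the constant rank theorem, a neighborhood in this level set projects onto a submanifold of $\Theta$, whose normal space at $\theta$ is $K_j$. So $K_j$ is locally constant along any curve on which both $\theta$ and $\zeta_j$ are constant. Every vector of $\ker\mathrm d_z\zeta_j$ is tangent to such a curve. Thus $\operatorname{rank}\mathrm d_zK_j\le\operatorname{rank}\mathrm d_z\zeta_j$, and (11) gives the claim.

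b) Since $\delta\theta\perp K_{j-1}$, it extends to a vector in $\ker\mathrm d\zeta_{j-1}$. Append $\delta z_j=0$. Then $\delta y_j=\phi_j^\top\delta\theta=0$, so the resulting vector lies in $\ker\mathrm d\eta_j$. It is tangent to a curve on which $\eta_j$ and $\sigma_{j-1}$ are constant. By (3), $\zeta_j$ is constant on this curve. Therefore $\delta\theta\perp K_j$. ∎

### B. Second Step: Forgetting Does Not Simplify the Stored Equations

Call a generically defined smooth family $Z$ of $c$-dimensional subspaces on $\mathcal P_j$ *full* if $\mathrm d_zZ$ is generically onto, that is, of rank $c(n-c)$. A law might try to discard equations so as to steer the remaining ones into a family that is cheap to store. The next lemma rules this out.

**Lemma 3.** *Under Assumption 1:*

*a) The family $\operatorname{span}\{\phi_1,\dots,\phi_c\}$ is full on $\mathcal P_c$.*

*b) Let $Z$ be full on $\mathcal P_j$, and let $W\subset Z$ be any generically defined smooth family of subspaces of dimension $c-1$. Then $W+\mathbb R\phi_{j+1}$ is full on $\mathcal P_{j+1}$.*

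*Proof.* We repeatedly use that an analytic matrix function on a connected domain has full rank generically if it has full rank at one point.

a) Let $S=\operatorname{span}\{\phi_1,\dots,\phi_c\}$. The values of $\phi$ span $\mathbb R^n$, so generically $\dim S=c$. For a given $i$, choose $z_i$ with $\dim T(z_i)\ge k=n+1-c$. The other $c-1$ samples can then be chosen to complete $T(z_i)$ to $\mathbb R^n$. Hence, generically,

$$\dim S=c,\qquad S+T(z_i)=\mathbb R^n\quad(i=1,\dots,c). \tag{12}$$

At such a point, varying $z_i$ produces every map in $\operatorname{Hom}(S,\mathbb R^n/S)$ that vanishes on the $\phi_l$ with $l\ne i$. Summing over $i$ gives all maps.

b) Fix one tuple $z_1^*,\dots,z_c^*$ satisfying (12), with span $S^*$, and put $T_i=T(z_i^*)$. Call a $c$-dimensional subspace $Y$ *good* if

$$Y+T_i=\mathbb R^n\ \text{ for all } i,\qquad \sum_i(Y\cap T_i)=Y .$$

The subspace $S^*$ is good, since $\phi(z_i^*)\in S^*\cap T_i$. In a standard dense chart of the Grassmannian containing $S^*$, Cramer's rule gives bases of the spaces $Y\cap T_i$ that are rational in $Y$ and regular at $S^*$. Goodness is thus implied by the nonvanishing of a nonzero polynomial, and holds generically.

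If $W$ is a hyperplane of a good $Y$, some $Y\cap T_i$ is not contained in $W$. Then $W+T_i$ contains $Y$, so

$$W+T_i=\mathbb R^n\quad\text{for some } i. \tag{13}$$

Since $Z$ is generically a submersion, its value is generically good. Fix a point of $\mathcal P_j$ at which $Z$ is good, $\mathrm d_zZ$ is onto and $W$ is smooth. Let $\mathcal E\subset\operatorname{Hom}(W,\mathbb R^n/W)$ be the range of $\mathrm d_zW$ there. For $v\in\mathbb R^n$ with class $\bar v$ modulo $W$, consider the condition

$$\mathcal E+\operatorname{Hom}(W,\mathbb R\bar v)=\operatorname{Hom}(W,\mathbb R^n/W). \tag{14}$$

It holds for $v\in Z\setminus W$. Indeed, reducing $\mathrm d_zW$ modulo $Z$ gives the restriction of $\mathrm d_zZ$ to $W$, which ranges over all of $\operatorname{Hom}(W,\mathbb R^n/Z)$.

Condition (14) is a full-rank condition on a matrix that is polynomial in $v$, so it holds for generic $v$. It is unchanged by scaling $v$ by a nonzero factor or adding an element of $W$. By (13), the set

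$$\{\lambda\phi(z)+v':\ \lambda\ne0,\ z\in\Omega,\ v'\in W\}$$

has nonempty interior. Consequently (14) holds with $v=\phi(z)$ for some $z$. By analyticity, a generic $z\in\Omega$ satisfies all three conditions

$$\phi(z)\notin W,\qquad W+T(z)=\mathbb R^n,\qquad (14)\text{ with } v=\phi(z).$$

For such $z$, let $Z'=W+\mathbb R\phi(z)$, which has dimension $c$. By the second condition, varying $z$ produces every map in $\operatorname{Hom}(Z',\mathbb R^n/Z')$ that vanishes on $W$. By the third, varying $z_1,\dots,z_j$ produces every possible restriction to $W$. Hence $\mathrm d_zZ'$ is onto. This holds on a dense subset of $\mathcal P_{j+1}$, and surjectivity is an open condition. ∎

### C. Third Step: The Minimal Order

**Theorem 2.** *Under Assumption 1, the least order of a piecewise smooth law solving the Learning Problem is $\mu$ in (10). More precisely:*

*1) A piecewise analytic law of order $\mu$, with finitely many modes, gives $\hat\theta_j=\theta$ as soon as $\phi_1,\dots,\phi_j$ span $\mathbb R^n$.*

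*2) Take any piecewise smooth law of order $m<\mu$ and any $L\ge n$. Feed it $z_1,\dots,z_L$ and then hold the last sample forever. For almost every $(\theta,z_1,\dots,z_L)$ in an open dense subset of $\mathcal P_L$, the data are informative and the first entry of $\hat\theta_j$ does not converge to $\theta_1$. For a piecewise analytic law, this holds almost everywhere in $\mathcal P_L$.*

*Proof.* 1) The law keeps the current rank $l$ in its mode and proceeds as follows.

- Discard a sample whose regressor lies in the span of the stored equations. Otherwise add it and increase $l$.
- While $l<n-d$, store the pairs $(z_i,y_i)$, using $l(d+1)$ reals.
- Once $l\ge n-d$, store the equations in reduced row echelon form, with the pivot positions in the mode. This uses $l(n-l+1)$ reals.
- Output the minimum-norm solution of the stored equations.

The order is $\max_l\, l\min(d+1,n-l+1)=\mu$. The leading principal minors of $[\phi_1\ \cdots\ \phi_n]$ are nonzero analytic functions, because the components of $\phi$ are independent. Off their zero sets, the mode is constant and the state is analytic.

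2) We claim that for every $j\ge c$ there is a full family $Z_j$ such that, generically,

$$K_j\subset K_{j-1}+\mathbb R\phi_j\subset Z_j. \tag{15}$$

For $j=c$, this follows from Lemmas 2b) and 3a).

Assume the claim for $j$. If $\dim K_j=c$ on a nonempty open set, then $K_j=Z_j$ on an open subset of it. Lemma 2a) then gives $c(n-c)\le m-c$, contradicting $m<\mu$. So generically $\dim K_j\le c-1$.

Locally, extend a smooth basis of $K_j$ to one of $Z_j$ and drop the last vector. Doing this on a maximal disjoint collection of open sets gives a generically defined smooth family $W_j$ of dimension $c-1$, with $K_j\subset W_j\subset Z_j$. By Lemmas 3b) and 2b), the family $Z_{j+1}=W_j+\mathbb R\phi_{j+1}$ is full and satisfies (15). This proves the claim.

Since $Z_L$ is full and $c<n$, generically $(1,0,\dots,0)\notin Z_L$. There is then $\delta\theta\perp Z_L$ with $\delta\theta_1\ne0$. By Lemma 2b), generically

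$$\operatorname{rank}\mathrm d(\eta_L,\theta_1)>\operatorname{rank}\mathrm d\eta_L. \tag{16}$$

Take a point where (16) holds and the ranks and the mode are locally constant. In suitable local coordinates, $(\sigma_{L-1},\eta_L)$ is constant and $\theta_1$ is strictly monotone along one family of coordinate lines. Because the last sample is held, the upper limit of the first entry of $\hat\theta_j$ is a Borel function of $(\sigma_{L-1},\eta_L)$. It equals $\theta_1$ at no more than one point of each line. By Fubini's theorem, the set of convergence is null near the point. Countably many such neighborhoods cover an open dense set, and almost all data of length $L\ge n$ are informative.

For a piecewise analytic law, consider a connected component of the set on which $\eta_L$ is analytic and the mode is locally constant. Both ranks in (16) are maximal off a relatively closed null subset. Since (16) holds densely, it holds everywhere off that subset, and the same argument applies. ∎

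**Remark 3** (Contribution of Theorem 2). The length $L$ is arbitrary, and generically every $n$ of the $L$ samples are informative. Below the threshold, a law fails even if the rank condition is met any finite number of times, and even if only $\tau_f=\theta_1$ is wanted. The theorem concerns exact convergence from sampled data. It does not exclude small errors, nor convergence under excitation that never ends.

**Remark 4** (The cost of continuity). For free regressors, switching lowers the minimal order from $n(n+3)/2$ to $\lfloor(n+1)^2/4\rfloor$. Theorem 1 therefore cannot be obtained by counting the dimension of the information to be retained. About half of its bound is a topological obstruction.

## V. Minimal Controller Order for Platooning

A controller need not contain an estimator, and it may probe the vehicle through $u_f$. Lemma 1 still applies, because it assumes nothing about what the state represents.

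For the upper bounds we use the indirect MRAC of [4] with a standard memory filter [6], [8]–[10]. For $k_1,k_2>0$, let

$$\varphi(x,a_p)=k_1e_f+k_2(\nu_f-ha_f)+h^{-1}(a_p-a_f).$$

Replacing the last equation of (1) by $\dot a_f=\varphi$ defines the reference model $\dot{\bar x}=\bar A\bar x+\bar Ga_p$, with $\bar x(0)=x(0)$. Its spacing error obeys $\ddot{\bar e}+hk_2\dot{\bar e}+hk_1\bar e=0$ for every $a_p$. The remaining eigenvalue of $\bar A$ is $-1/h$, so $\bar A$ is Hurwitz.

Let $\bar A^\top P+P\bar A=-I$, and put $\tilde x=x-\bar x$, $\tilde B=(0,0,1)^\top$ and $\psi=(\varphi,w)$. With $\gamma_1>0$ and $\gamma_2\ge0$, consider

$$u_f=a_f+\hat\theta^\top\psi,\qquad \dot{\hat\theta}=-\gamma_1\psi\,\tilde B^\top P\tilde x-\gamma_2(R\hat\theta-r), \tag{17}$$

$$\begin{aligned}\dot\chi&=-\chi+(\dot a_f,w),&\dot\upsilon&=-\upsilon+u_f-a_f,\\ \dot R&=(1-\operatorname{tr}R)\chi\chi^\top,&\dot r&=(1-\operatorname{tr}R)\chi\upsilon,\end{aligned} \tag{18}$$

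where all states in (18) start at zero. No jerk is measured, since $\chi_1$ can be realized through the state $a_f-\chi_1$, whose derivative is $\chi_1$.

**Theorem 3.** *Let $n\ge2$. Item 1) of the Control Problem is achieved by a controller of order $n+3$. The least order $m^*$ of a controller (4) achieving both items satisfies*

$$\frac{n(n+1)}2-4\ \le\ m^*\ \le\ \frac{n(n+7)}2+4 .$$

*Proof. Upper bounds.* In (18) we have $\upsilon=\theta^\top\chi$, $r=R\theta$ and $1-\operatorname{tr}R=\exp(-\int_0^t|\chi|^2)>0$. Thus $R$ is nondecreasing and bounded. With $\tilde\theta=\hat\theta-\theta$, the tracking error obeys $\dot{\tilde x}=\bar A\tilde x+\tilde B\tilde\theta^\top\psi/\tau_f$. The Lyapunov function of [4] gives

$$V=\tfrac12\tilde x^\top P\tilde x+\frac{|\tilde\theta|^2}{2\gamma_1\tau_f},\qquad \dot V=-\tfrac12|\tilde x|^2-\frac{\gamma_2}{\gamma_1\tau_f}\tilde\theta^\top R\tilde\theta .$$

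All signals are therefore bounded and $\tilde x\in\mathcal L_2$, so Barbalat's lemma yields item 1). For $\gamma_2=0$ the filters can be removed, leaving $n+3$ states.

For $\gamma_2>0$ the order is $3+n+(n+1)+n(n+3)/2=n(n+7)/2+4$. If $v^\top R(T)v=0$, then $v^\top\chi\equiv0$ on $[0,T]$, and so $v^\top(\dot a_f,w)\equiv0$ there. The hypothesis of item 2) thus gives $R(T)>0$. For $t\ge T$,

$$\dot V\le-\min\{1/\lambda_{\max}(P),\ 2\gamma_2\lambda_{\min}(R(T))\}\,V .$$

This rate, $V(T)$ and $\bar e$ are all independent of the continuation of $\omega$. Item 2) follows.

*Lower bound.* Suppose a controller achieves both items with $m+3<q(q+3)/2$, where $q=n-1$. Fix $x(0)=0$, a value of $\tau_f$, and a nonempty open set $\Theta'\subset\mathbb R^q$ with $\{\tau_f\}\times\Theta'\subset\Theta$.

Given a record $(w_j,y_j)_{j=1}^{q+1}$ consistent with some $\vartheta\in\Theta'$, apply $a_p=0$ and $w(t)=\sum_jb(t-j+1)w_j$, with $b$ as in Remark 2. The closed loop depends on $\vartheta$ only through $\vartheta^\top w(t)=\sum_jb(t-j+1)y_j$. Hence $(x,\xi)(q+1)\in\mathbb R^{m+3}$ is a continuous function of the record. Lemma 1, in dimension $q$, gives two runs with parameters $\vartheta^\pm$ that reach the same state. Let $\Delta=\vartheta^+-\vartheta^-$.

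Append pulses along an orthonormal basis of $\Delta^\perp$. At time $2q$ the two states still agree. By (9), the entries of $w$ are linearly independent on $[0,2q]$ in both runs.

Next apply $w=0$ and $a_p=\sin(t-2q)$. If $a_f$ stayed constant, then $\ddot e_f=a_p-a_f$ would contradict $e_f\to0$. So there is $T\in2q+\pi\mathbb N$ with $\dot a_f\not\equiv0$ on $[2q,T]$. Both runs satisfy the hypothesis of item 2) on $[0,T]$, and they have the same state at $T$.

If $\omega=0$ after $T$, the common state is bounded. It therefore converges to some $(x^*,\xi^*)$ along a sequence $t_i\to\infty$. Consider the uniformly bounded continuations

$$a_p=0,\qquad w(t)=b(t-t_i)\Delta .$$

For some $\varepsilon>0$, the two trajectories on $[t_i,t_i+\varepsilon]$ converge, after a time shift, to solutions $(x^\pm,\xi^\pm)$ that start at $(x^*,\xi^*)$ and are driven by $w=b(t)\Delta$. Item 2) forces $e_f^\pm\equiv0$ on $[0,\varepsilon]$.

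By (1), $\nu_f^\pm=ha_f^\pm$ and $\dot\nu_f^\pm=-\nu_f^\pm/h$, so $x^+=x^-$. Uniqueness in (4) then gives $\xi^+=\xi^-$ and $u_f^+=u_f^-$. Subtracting the two powertrain equations leaves $b(t)|\Delta|^2=0$, a contradiction. Hence $m\ge q(q+3)/2-3=n(n+1)/2-4$. ∎

## VI. Numerical Comparison

Table I evaluates the formulas above. Its first row is a vehicle with rolling, viscous, aerodynamic and grade loads, $\phi=(\dot a_f,1,v_f,v_f^2,\sin\alpha)$. The next two rows correspond to richer dictionaries in the same three signals. A separately stored estimate is not included in the counts.

**Table I.** Number of real states.

| $n$ | $d$ | Stack of $n$ samples | Information matrix and vector | Minimum $\mu$ with switching |
|---|---|---|---|---|
| 5 | 3 | 20 | 20 | 9 |
| 20 | 3 | 80 | 230 | 68 |
| 100 | 3 | 400 | 5150 | 388 |
| 20 | 20 (free) | 420 | 230 | 110 |

For $n\ge2d+1$, the history stack exceeds the minimum only by the factor $n/(n-d)$. For free regressors, the information matrix and vector are exactly optimal among continuous laws.

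## VII. Conclusions

We determined the exact memory needed to replace PE by a rank condition, for continuous laws with free regressors and for piecewise smooth laws with nondegenerate analytic regressors. For platooning controllers of the form (4), uniform disturbance decoupling was shown to require $n^2/2+O(n)$ states. Open questions include the linear term in Theorem 3, the continuous threshold for structured regressors, and the best convergence rate under PE below the thresholds.

## References

[1] P. Wijnbergen and B. Besselink, "Existence of decentralized controllers for vehicle platoons: On the role of spacing policies and available measurements," *Syst. Control Lett.*, vol. 145, 104796, 2020.

[2] D. Liu, B. Besselink, S. Baldi, W. Yu, and H. L. Trentelman, "An adaptive disturbance decoupling perspective to longitudinal platooning," *IEEE Control Syst. Lett.*, vol. 6, pp. 668–673, 2022.

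[3] P. Ioannou and B. Fidan, *Adaptive Control Tutorial*. SIAM, 2006.

[4] Q. Wen, D. Liu, J. Wang, and S. Baldi, "An adaptive longitudinal platooning design based on concurrent learning," arXiv:2608.06840.

[5] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE CDC*, 2010, pp. 3674–3679.

[6] Q. Wen, S. Baldi, J. Wang, W. Yu, and D. Liu, "Correct online estimation of the powertrain time constants in adaptive vehicular platooning," arXiv:2608.06835.

[7] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, pp. 1775–1787, 2019.

[8] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, pp. 2–8, 1977.

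[9] S. B. Roy, S. Bhasin, and I. N. Kar, "Combined MRAC for unknown MIMO LTI systems with parameter convergence," *IEEE Trans. Autom. Control*, vol. 63, pp. 283–290, 2018.

[10] N. Cho, H.-S. Shin, Y. Kim, and A. Tsourdos, "Composite model reference adaptive control with parameter convergence under finite excitation," *IEEE Trans. Autom. Control*, vol. 63, pp. 811–818, 2018.

[11] A. Bobtsov, B. Yi, R. Ortega, and A. Astolfi, "Generation of new exciting regressors for consistent online estimation of unknown constant parameters," *IEEE Trans. Autom. Control*, vol. 67, pp. 4746–4753, 2022.

[12] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. IEEE FOCS*, 2016.

[13] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," arXiv:1904.08544.

[14] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498.

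[15] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[16] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881.

[17] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[18] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, pp. 384–392, 1980.

[19] Y. Hamoudi, "Fast learning requires good memory, even quantum memory: A tight time-space lower bound for parity learning," arXiv:2612.45339.

[20] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
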